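# A 4/5 Law for Threshold Incomplete Cholesky Preconditioners of the Five-Point Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how the incomplete Cholesky preconditioner depends on its drop tolerance $\tau$, for the five-point Laplacian on an $n\times n$ grid, in the natural ordering and without diagonal compensation. Let $\tau$ be small and $n$ large in terms of $\tau$. We prove that the factor has on average $\Theta(\tau^{-2/5})$ nonzeros per column, although the complete factor has $\Theta(\tau^{-1/2})$ entries per column larger than $\tau$. The preconditioned matrix has condition number $\Theta(\tau^{4/5}n^2)$, and its largest eigenvalue is at least $1+c$, with $c>0$ independent of $\tau$. Hence, on fine grids, a small tolerance cannot replace the scaling that keeps SR1 updates of this preconditioner positive definite. The exponents are derived from a discrete Pohozaev identity.

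## 1. Introduction

This work concerns the initial preconditioner on which a sequence of Quasi-Newton preconditioners is built. Bergamaschi, Marín and Martínez [1] solve symmetric positive definite (SPD) Newton systems by the Preconditioned Conjugate Gradient (PCG) method. They start from $P_0=(LL^T)^{-1}$, where $L$ is an incomplete Cholesky (IC) factor of a Jacobian $J$, and correct it by BFGS updates or by SR1 updates

$$P_+=P+\frac{(\mathbf s-P\mathbf y)(\mathbf s-P\mathbf y)^T}{\mathbf y^T(\mathbf s-P\mathbf y)}.\tag{1.1}$$

Let $\alpha$ and $\beta$ be the smallest and largest eigenvalues of $P_0J$. To keep (1.1) SPD, Remark 1 of [1] proposes to rescale $L$ so that $\beta<1$. The table in that remark has a curious feature. For the Poisson matrix, passing from no fill-in to the drop tolerance $\tau=10^{-5}$ multiplies $\alpha$ by 600, but only halves $\beta-1$. We therefore ask how $\alpha$ and $\beta$ depend on $\tau$, and whether a small tolerance makes the scaling unnecessary.

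There is a natural guess. Entries of the complete factor decay like the inverse square of the distance on the grid. This suggests $\tau^{-1/2}$ nonzeros per column, $1/\alpha$ of order $\tau n^2$, and $\beta$ close to 1. We show that all three parts of the guess fail. In the natural ordering, for small $\tau$ and $n\ge n_0(\tau)$,

$$\operatorname{nnz}(L)\asymp\tau^{-2/5}n^2,\qquad 1/\alpha\asymp\tau^{4/5}n^2,\qquad 1+c\le\beta<2.$$

The reason is that a fill-in entry is fed in part by entries that lie farther out. When those beyond distance $\ell$ are missing, the entries at distance $\ell$ shrink from order $\ell^{-2}$ to order $\ell^{-5/2}$, and the pattern stops growing early.

The existence of IC factorizations of M-matrices, and the regular splitting that gives $\beta<2$, are due to Meijerink and van der Vorst [7]. Drop tolerances were developed, among others, in [8, 10]. The analyses closest to ours treat a fixed small pattern: we mention Gustafsson [5], and Elman [3] and Chan and Elman [2], from whom we take the use of constant-coefficient factors and their symbols. The nonlocal exact factors are the starting point of Gander and Nataf [4]. Recent work on threshold factorizations gives backward error bounds [6] and experimental comparisons [11]. We are not aware of earlier two-sided estimates in terms of $\tau$ for the fill-in or the spectrum. Our key identity is modelled on the Pohozaev identity of Ros-Oton and Serra for the fractional Laplacian [9], but it is proved directly.

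Section 2 studies band factorizations and proves the $\ell^{-5/2}$ law. Section 3 derives the main result, Theorem 3.3, and its consequences for the SR1 and BFGS updates. Section 4 returns to the data of [1], and Section 5 concludes.

## 2. Band factorization as a recurrence

Let $A$ be the five-point matrix on $\{1,\dots,n\}^2$, with diagonal entries 4 and entries $-1$ between neighbours. The nodes $p=(p_1,p_2)$ are ordered row by row. Let $J=A+\Delta$, with $\Delta\ge0$ diagonal. An IC factorization computes, for each $p$ in turn, a pivot and a column of *candidates*,

$$d_p=J_{pp}-\sum_{o<p}\frac{w_{po}^2}{d_o},\qquad \tilde w_{qp}=-J_{qp}+\sum_{o<p}\frac{w_{qo}w_{po}}{d_o}\quad(q>p).\tag{2.1}$$

Each candidate is either kept, $w_{qp}=\tilde w_{qp}$, or dropped, $w_{qp}=0$. With $L_{pp}=\sqrt{d_p}$ and $L_{qp}=-w_{qp}/\sqrt{d_p}$ we have

$$LL^T=J+R,\qquad R_{qp}=R_{pq}=\tilde w_{qp}-w_{qp}\ge0,\qquad R_{pp}=0.$$

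Whatever is dropped, the pivots are positive and $P_0R$ has spectral radius less than 1 [7]. The eigenvalues of $P_0J$ thus lie in $(0,2)$.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. In this section they are absolute. We write $f\asymp g$ for $cg\le f\le Cg$.

### 2.1. The stationary recurrence

Since $J$ has bandwidth $n$, column $p$ is described by a triple $X(p)=(a,b,d)$, where

$$a_j=w_{p+(j,0),\,p}\ \ (j\ge1),\qquad b_j=w_{p+(-j,1),\,p}\ \ (j\ge0),\qquad d=d_p.$$

We set $a_0=0$, take entries outside the grid to be zero, and call $j$ the *length* of an entry. On an infinite grid with $\Delta=0$ and all earlier columns equal to $X$, formulas (2.1) read

$$\begin{aligned}
\tilde a_j&=\delta_{j1}+\frac1d\sum_{i\ge0}(a_ia_{i+j}+b_ib_{i+j}),\\
\tilde b_j&=\delta_{j0}+\frac1d\sum_{i=1}^{j}a_ib_{j-i},\qquad
\tilde d=4-\frac1d\sum_{i\ge0}(a_i^2+b_i^2).
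\end{aligned}\tag{2.2}$$

On the actual grid the same formulas hold with $J_{pp}$ in place of 4, and with each term, including its factor $1/d$, evaluated at a fixed earlier translate of $p$. This is $p-(i,0)$ for the terms containing $a_i$, and $p+(i+j,-1)$ for $b_ib_{i+j}$, $j\ge0$. Terms involving nodes outside the grid are absent.

For triples with $a,b\ge0$ and $d>0$, write $X\preceq X'$ if $a\le a'$, $b\le b'$ and $d\ge d'$. For $1\le\ell\le\infty$, let $T_\ell X$ be $(\tilde a,\tilde b,\tilde d)$ with all entries of length greater than $\ell$ set to zero. The map $T_\ell$ preserves the order $\preceq$. Put

$$\sigma=\sum_j(a_j+b_j),\qquad \nu(X)=\frac{d-\sigma}{\sqrt d}.$$

Thus $\nu(X(p))$ is the sum of column $p$ of $L$, and $\nu$ decreases as $X$ increases. The first lemma constructs the stationary factorization of width $\ell$.

**Lemma 2.1.** *The map $T_\ell$ has a fixed point $X^\ell$ with $2\le\sigma\le d\le4$, such that $X^\ell\preceq X$ whenever $T_\ell X\preceq X$. In particular $X^\ell\preceq X^\infty$.*

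*Proof.* Iterate $T_\ell$ from $(0,0,4)$. The iterates increase as long as their pivots are positive. Every product of two distinct entries of $X$ occurs exactly once among the $\tilde a_j,\tilde b_j$, so

$$2\sum_j(\tilde a_j+\tilde b_j)=\tilde d+\sigma^2/d.$$

If an iterate has $\sigma\le d$, the next one therefore has $d'\ge2\sigma'-\sigma\ge\sigma'\ge2$. By monotone convergence the iterates tend to a fixed point. If $T_\ell X\preceq X$, then $(0,0,4)\preceq X$, and by induction all iterates are $\preceq X$. ∎

At $X^\ell$, with $\ell$ finite, $\tilde a_j=0$ for $j>\ell$. The only discarded candidates are $r_j=\tilde b_j$, $\ell<j\le2\ell$. We set $r_j=0$ for all other $j$ and define

$$m_\ell=\sum_jr_j,\qquad \varepsilon_\ell=r_{\ell+1}.$$

### 2.2. Sum of the discarded entries

Let $z=e^{\mathrm i\theta}$. We associate with $X^\ell$ the functions of $\theta$

$$u=\frac{d-\sum a_jz^j}{\sqrt d},\qquad v=\frac{\sum b_jz^j}{\sqrt d},\qquad r=\sum r_jz^j,\qquad t=4-2\cos\theta,$$

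with $r=0$ if $\ell=\infty$. Comparing coefficients in (2.2) gives

$$|u|^2+|v|^2=t,\qquad uv=1-r.\tag{2.3}$$

At $\theta=0$ we have $u-v=\nu(X^\ell)\ge0$ and $v>0$. Hence $v(0)\le1$, $m_\ell\le1$, and

$$\nu(X^\ell)^2=2m_\ell.\tag{2.4}$$

Define

$$G=|v|^2=\sum_{|j|\le\ell}g_jz^j,\qquad F=t-2G,\qquad S=\sqrt{t^2-4}.$$

Since $G\le G(0)\le1$, we have $F\ge0$. By (2.3),

$$G(t-G)=|1-r|^2,\qquad H:=F^2-S^2=8\operatorname{Re}r-4|r|^2.\tag{2.5}$$

For $\ell=\infty$ this gives $F=S$, so $G^\infty=(t-S)/2$ and $G^\infty(0)=1$. On $[0,2\pi]$ the function $S=2\sin(\theta/2)\sqrt{6-2\cos\theta}$ is smooth, with slopes $2$ and $-2$ at the ends. Two integrations by parts, and the relation $X^\ell\preceq X^\infty$, give

$$g_j^\infty\sim\frac1{\pi j^2},\qquad 0\le g_j\le g_j^\infty.\tag{2.6}$$

**Lemma 2.2.** *For $1\le\ell<\infty$ we have $m_\ell\asymp\ell^{-2}$ and $\max|F-S|\le C/\ell$.*

*Proof.* At $\theta=0$, (2.5) gives $(1-G(0))^2=2m_\ell-m_\ell^2$. Therefore

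$$\sqrt{2m_\ell}\ge1-G(0)=\sum_j(g_j^\infty-g_j)\ge\sum_{|j|>\ell}g_j^\infty\sim\frac2{\pi\ell}.\tag{2.7}$$

At $\theta=2\pi/(3\ell)$ we have $\cos j\theta\le-1/2$ for $\ell<j\le2\ell$. Hence $0\le F^2\le S^2-4m_\ell\le8\theta^2-4m_\ell$, which bounds $m_\ell$ from above. Finally, $F-S=2(G^\infty-G)$ has nonnegative Fourier coefficients, so $|F-S|\le2(1-G(0))\le C/\ell$. ∎

### 2.3. The largest discarded entry

We first show that the largest discarded entry is the one next to the band.

**Lemma 2.3.** *For $1\le\ell<\infty$ we have $\varepsilon_\ell=\max_jr_j$ and $g_\ell\le\varepsilon_\ell\le5g_\ell$.*

*Proof.* Put $W=(1+z+\bar z)G+G^2=\sum W_jz^j$. The first equation in (2.5) is equivalent to

$$5G+r+\bar r=1+W+|r|^2.$$

Since $|r|^2$ has degree less than $\ell$, this says that

$$r=\sum_{j>\ell}W_jz^j,\qquad G=\frac15\Big(1+\sum_{|j|\le\ell}W_jz^j+|r|^2\Big).$$

These formulas exhibit $G$ as a fixed point of a map $\Psi$ on even trigonometric polynomials of degree at most $\ell$ with nonnegative coefficients. The map $\Psi$ is coefficientwise increasing.

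Call a sequence *unimodal* if it is even, nonnegative and nonincreasing in $|j|$. A finite unimodal sequence is a nonnegative combination of indicators of centred intervals, so convolution preserves this property. If $G$ has unimodal coefficients, then so does $W$. So does $|r|^2$, whose coefficients are $\sum_{i>\ell}W_iW_{i+|j|}$. Thus $\Psi$ preserves unimodality.

The iterates of $\Psi$ starting from 0 increase to a unimodal fixed point $\hat G$, coefficientwise at most $G$. It satisfies the first equation in (2.5) with some $\hat r$ such that $\hat r(0)\le m_\ell\le1$. Hence

$$\hat G(0)(2-\hat G(0))\ge(1-m_\ell)^2=G(0)(2-G(0)).$$

Since $x(2-x)$ is strictly increasing on $[0,1]$, we get $\hat G(0)=G(0)$, and so $\hat G=G$.

It follows that $r_j=W_j$ is nonincreasing for $j>\ell$, and that $g_\ell\le W_{\ell+1}\le W_\ell=5g_\ell$. ∎

The next theorem is the source of the exponents $2/5$ and $4/5$.

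**Theorem 2.4.** *For $1\le\ell<\infty$ we have $\varepsilon_\ell\asymp\ell^{-5/2}$.*

*Proof.* By Lemmas 2.2 and 2.3, $\varepsilon_\ell>0$, so we may assume that $\ell$ is large. Let $\langle\cdot\rangle$ denote the mean over $[0,2\pi]$. Since $|H|\le12|r|$, the same lemmas give

$$\langle|r|^2\rangle\le\varepsilon_\ell m_\ell\le C\varepsilon_\ell\ell^{-2},\qquad\langle H^2\rangle\le C\varepsilon_\ell\ell^{-2}.\tag{2.8}$$

For a real even periodic function $Y$ with Fourier coefficients $Y_j$, (2.5) gives

$$\langle HY\rangle=8\sum_{j>\ell}r_jY_j-4\langle|r|^2Y\rangle.\tag{2.9}$$

We estimate in two ways the mean of

$$\Phi=\tfrac13(F-S)^2(F+2S)=\tfrac13F^3-S^2F+\tfrac23S^3.$$

*First estimate.* Since $F,S\ge0$ and $H(F-S)=(F-S)^2(F+S)$,

$$\tfrac13H(F-S)\le\Phi\le\tfrac23H(F-S),\qquad 0\le S\Phi\le H^2.\tag{2.10}$$

Apply (2.9) to $Y=F-S$, for which $Y_j=2g_j^\infty$ when $j>\ell$. By Lemma 2.2,

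$$\langle H(F-S)\rangle=16\sum_{\ell<j\le2\ell}r_jg_j^\infty+O(m_\ell^2/\ell).$$

By (2.6) the sum has order $m_\ell\ell^{-2}$. Hence

$$\langle\Phi\rangle\asymp\ell^{-4}.\tag{2.11}$$

*Second estimate.* Define the analytic periodic function

$$\psi=\frac{(1+\cos\theta)(2-\cos\theta)}{3-\cos\theta}.$$

Direct computation on $(0,2\pi)$ gives

$$HF'=\Phi'+(S^2)'(F-S),\qquad (S^2)'\sin\theta=2\psi S^2,\qquad 2S^2(F-S)=HF-3\Phi.$$

Combining these, $HF'\sin\theta=\Phi'\sin\theta+\psi(HF-3\Phi)$. An integration by parts yields the Pohozaev-type identity

$$\langle(\cos\theta+3\psi)\Phi\rangle=\langle H(\psi F-F'\sin\theta)\rangle.\tag{2.12}$$

Since $\psi(0)=1$, we have $|\cos\theta+3\psi-4|\le CS$. By (2.8) and (2.10), the left side of (2.12) is $4\langle\Phi\rangle+O(\varepsilon_\ell\ell^{-2})$.

For the right side we apply (2.9) to $Y=\psi F-F'\sin\theta$. The polynomial $F$ has degree $\ell$, with $F_\ell=-2g_\ell$, and $|F_j|\le C(1+|j|)^{-2}$ by (2.6). There are three contributions.

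- The polynomial $-F'\sin\theta$ has degree $\ell+1$, and its coefficient of $z^{\ell+1}$ is $\ell g_\ell$. It contributes exactly $8\ell g_\ell\varepsilon_\ell$ to the first term of (2.9).
- The coefficients of $\psi$ decay geometrically, so $\sum_{j>\ell}|(\psi F)_j|\le C\ell^{-2}$. Thus $\psi F$ contributes $O(\varepsilon_\ell\ell^{-2})$ to that term.
- Since $|Y|\le C\log\ell$, the second term of (2.9) is $O(\varepsilon_\ell\ell^{-2}\log\ell)$.

Therefore

$$2\ell g_\ell\varepsilon_\ell=\langle\Phi\rangle+O(\varepsilon_\ell\ell^{-2}\log\ell).$$

Multiply by $\ell^4$ and put $y=\varepsilon_\ell\ell^{5/2}$. By Lemma 2.3 the left side then lies between $\frac25y^2$ and $2y^2$. By (2.11) the right side is a quantity in $[c,C]$ plus $O(y\,\ell^{-1/2}\log\ell)$. Hence $y\asymp1$. ∎

## 3. Preconditioner based on a drop tolerance

We return to the finite grid. Fix $\omega\ge0$ and $K\ge1$, and assume the following throughout this section.

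**Standard Assumptions.**

1. $J=A+\Delta$, where $\Delta$ is diagonal with entries in $[0,\omega n^{-2}]$.
2. $L$ is computed by (2.1) in the natural ordering, in exact arithmetic.
3. Candidates smaller than $\tau/K$ are dropped, and candidates larger than $K\tau$ are kept. The others may be treated arbitrarily.

The first assumption covers the five-point Jacobians of Bratu-type problems with an increasing nonlinearity, at bounded iterates. Induction on $p$ gives $X(p)\preceq X^\infty$ for any dropping rule, so all pivots lie in $[2,4+\omega]$. The third assumption therefore covers the usual tests, which compare $\tilde w_{qp}$, $\tilde w_{qp}/\sqrt{d_p}$ or $\tilde w_{qp}/d_p$ with $\tau$ times a column norm of $J$.

From now on all constants may depend on $K$ and $\omega$. The constants $c,C$ and those in $\asymp$ depend on nothing else, whereas $C_\tau$ may depend on $\tau$. The *depth* of a node is its distance from the boundary of the grid, and $\nu_p=\nu(X(p))$.

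### 3.1. Sparsity pattern of $L$

By Theorem 2.4 there is $\tau_0\in(0,1/(4K))$ such that, for $0<\tau\le\tau_0$, we can choose positive integers $\ell_-\asymp\ell_+\asymp\tau^{-2/5}$ with

$$\varepsilon_\ell>4K\tau\quad(1\le\ell\le\ell_-),\qquad\varepsilon_{\ell_+}<\tau/K.$$

Fix such a $\tau$. The next two lemmas enclose the pattern of $L$ between two bands.

**Lemma 3.1.** *For all $n$ and $p$ we have $X(p)\preceq X^{\ell_+}$. In particular, nonzero entries have length at most $\ell_+$, nonzero candidates have length at most $2\ell_+$, and $\nu_p\ge c\tau^{2/5}$.*

*Proof.* Suppose the inequality holds for all columns before $p$. By (2.2), the candidates at $p$ are at most those of $X^{\ell_+}$, and the pivot is at least that of $X^{\ell_+}$. By Lemma 2.3, candidates of length greater than $\ell_+$ are at most $\varepsilon_{\ell_+}<\tau/K$, so they are dropped. This completes the induction. The bound on $\nu_p$ follows from (2.4) and Lemma 2.2. ∎

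**Lemma 3.2.** *There is $D=D(\tau)$ such that, at every node $p$ of depth at least $D$, all candidates of length at most $\ell_-$ are positive and kept, and $\nu_p\le C\tau^{2/5}$.*

*Proof.* Let $\underline a_j$ and $\underline b_j$ be the lower limits of $a_j(p)$ and $b_j(p)$, and $\bar d$ the upper limit of $d_p$, as the depth of $p$ tends to infinity. These limits are taken over all grids, matrices and factorizations satisfying the assumptions with the given $\tau$. Put $\underline X=(\underline a,\underline b,\bar d)$.

Large depth forces large $n$, so $J_{pp}\to4$ and $2\le\bar d\le4$. Every term in the sums (2.2) is nonnegative and is evaluated at a fixed translate of $p$. By Fatou's lemma, the lower limit of each candidate is at least the corresponding candidate of $\underline X$, and $\bar d\le\tilde d(\underline X)$.

We prove by induction on $\ell\le\ell_-$ that all candidates of length at most $\ell$ exceed $K\tau$ at all sufficiently deep nodes. For $\ell=1$, the candidates $\tilde a_1,\tilde b_0\ge1$ are kept, and then $\liminf\tilde b_1\ge1/4>K\tau$.

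If the claim holds for $\ell$, then $T_\ell\underline X\preceq\underline X$, and Lemma 2.1 gives $X^\ell\preceq\underline X$. Consequently $\liminf\tilde b_{\ell+1}\ge\varepsilon_\ell>4K\tau$. This candidate is kept at all sufficiently deep nodes, so

$$\liminf\tilde a_{\ell+1}\ge\underline b_0\,\underline b_{\ell+1}/\bar d\ge\varepsilon_\ell/4>K\tau.$$

This proves the claim for $\ell+1$.

Finally, $\limsup\nu_p\le\nu(\underline X)\le\nu(X^{\ell_-})\le C/\ell_-$, by (2.4) and Lemma 2.2. ∎

**Remark 1.** For the complete factorization, the same argument gives $T_\infty\underline X\preceq\underline X$. Together with $X(p)\preceq X^\infty$, this shows that deep columns converge entrywise to $X^\infty$. At $X^\infty$, (2.2) and $b_0=1$ give $g_j\le a_j\le4b_j\le16g_j$ for $j\ge1$. By (2.6), a sufficiently deep column of the complete factor has $\asymp\tau^{-1/2}$ entries of modulus larger than $\tau$. The incomplete factor retains only a fraction $O(\tau^{1/10})$ of these positions.

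### 3.2. Effects of the drop tolerance on the eigenvalues of $P_0J$

We can now state the main result. Let $\alpha=\lambda_1\le\dots\le\lambda_{n^2}=\beta$ be the eigenvalues of $P_0J$, and let $\kappa$ denote the ratio of the extreme eigenvalues.

**Theorem 3.3.** *Let the Standard Assumptions hold. There is $c_*>0$, depending only on $K$ and $\omega$, and for every $0<\tau\le\tau_0$ there is $\eta=\eta(\tau)>0$, such that whenever $1\le i\le\eta n^2$,*

$$\operatorname{nnz}(L)\asymp\tau^{-2/5}n^2,\tag{3.1}$$

$$\lambda_i\asymp\frac{i}{\tau^{4/5}n^2},\tag{3.2}$$

$$1+c_*\le\lambda_{n^2+1-i}<2.\tag{3.3}$$

*In particular, $\kappa(P_0J)\asymp\tau^{4/5}n^2$ for $n\ge\eta^{-1/2}$.*

*Proof.* Since $\eta$ may be decreased, we may assume that $n$ is large in terms of $\tau$. Then (3.1) follows from Lemmas 3.1 and 3.2.

*Proof of (3.2).* For a real vector $\mathbf x$, write

$$(L^T\mathbf x)_p=\nu_px_p+f_p,\qquad f_p=d_p^{-1/2}\sum_{q>p}w_{qp}(x_p-x_q).$$

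The form $\mathbf x^TA\mathbf x$ is the sum of the squared differences of $\mathbf x$ along grid edges, with zero boundary values. If $w_{qp}\ne0$, then $q$ is joined to $p$ by a path of at most $\ell_++1$ edges. A node of depth less than $D$ is joined to the boundary by at most $D$ edges. By the Cauchy–Schwarz inequality,

$$\sum_pf_p^2+\sum_{\operatorname{depth}(p)<D}x_p^2\le C_\tau\,\mathbf x^TJ\mathbf x.$$

The bounds on $\nu_p$ in Lemmas 3.1 and 3.2, together with $\nu_p^2\le4+\omega$, now give

$$c\tau^{4/5}\|\mathbf x\|^2-C_\tau\mathbf x^TJ\mathbf x\le\mathbf x^TLL^T\mathbf x\le C\tau^{4/5}\|\mathbf x\|^2+C_\tau\mathbf x^TJ\mathbf x.$$

Let $\mu_i$ be the $i$th smallest eigenvalue of $J$. By the Courant–Fischer theorem,

$$c\tau^{4/5}/\mu_i-C_\tau\le1/\lambda_i\le C\tau^{4/5}/\mu_i+C_\tau.$$

The eigenvalues of $A$ are comparable to $(j_1^2+j_2^2)/n^2$, $1\le j_1,j_2\le n$, so $\mu_i\asymp i/n^2$. For $i\le\eta n^2$ with $\eta$ small, the terms $C_\tau$ are absorbed, and (3.2) follows.

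*Proof of (3.3).* The upper bound was recalled in Section 2. Let $Q$ be an $N\times N$ square of nodes of depth at least $D$, where $N=N(\tau)$ is large. Let $\mathbf x_\theta$ have entries $e^{\mathrm i\theta p_1}$ on $Q$ and zero elsewhere. Then

$$\mathbf x_\theta^*J\mathbf x_\theta\le N^2\theta^2+4N+\omega,\qquad
\mathbf x_\theta^*R\mathbf x_\theta=\sum_{p,q\in Q}R_{pq}\cos\big(\theta(p_1-q_1)\big).$$

By Lemmas 3.1 and 3.2, only pairs with $\ell_-<|p_1-q_1|\le2\ell_+$ contribute to the sum. Moreover $(L^T\mathbf x_0)_p=\nu_p$ for at least $(N-2\ell_+)^2$ nodes. For $N$ large this gives

$$\sum_{p,q\in Q}R_{pq}=\|L^T\mathbf x_0\|^2-\mathbf x_0^TJ\mathbf x_0\ge c\tau^{4/5}N^2.$$

Put $\theta=2\xi/\ell_-$ and average over $\xi>0$ with the probability density $\xi e^{-\xi}$. We have

$$\int_0^\infty\xi e^{-\xi}\cos(\rho\xi)\,d\xi=\frac{1-\rho^2}{(1+\rho^2)^2}\le-c\qquad\text{for }2\le\rho\le4\ell_+/\ell_-,$$

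because $\ell_+/\ell_-$ is bounded independently of $\tau$. The average of $\mathbf x_\theta^*R\mathbf x_\theta$ is thus at most $-c\tau^{4/5}N^2$. The average of $\mathbf x_\theta^*J\mathbf x_\theta$ is at most $24N^2/\ell_-^2+4N+\omega\le C\tau^{4/5}N^2$. Hence, for some $\theta$,

$$\mathbf x_\theta^*LL^T\mathbf x_\theta\le(1-c_*)\,\mathbf x_\theta^*J\mathbf x_\theta,\tag{3.4}$$

with $c_*\in(0,1)$ independent of $\tau$.

For $\eta$ small, the grid contains at least $\eta n^2$ such squares separated by more than $2\ell_+$ rows or columns. Neither $J$ nor $R$ couples two of them, so (3.4) holds on the span of the corresponding vectors. By the Courant–Fischer theorem, at least $\eta n^2$ eigenvalues are at least $1/(1-c_*)\ge1+c_*$. ∎

**Remark 2.** For a prescribed band the overshoot can be bounded explicitly. If exactly the candidates of length at most $\ell$ are kept, then $X(p)\preceq X^\ell$ and $\nu_p^2\ge2m_\ell$. The same test vector with $\theta=2\pi/(3\ell)$ and $N\to\infty$, combined with (2.7), gives

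$$\liminf_{\ell\to\infty}\,\liminf_{n\to\infty}\beta\ge\Big(1-\frac9{2\pi^4}\Big)^{-1}>1.048.$$

This resembles the Gibbs phenomenon: a wider band moves the overshoot to lower frequencies without removing it.

### 3.3. Consequences for the SR1 and BFGS updates

Theorem 3.3 controls many eigenvalues at each end of the spectrum, so its conclusions survive low-rank corrections. Decrease $\eta$ so that (3.2) gives $\lambda_i<1$ for $i\le\eta n^2$.

**Corollary 3.4.** *Let $\tau\le\tau_0$, $k\ge0$, $2k+1\le\eta n^2$ and $\gamma\ge1$. Let $P_k$ be an SPD matrix obtained from $P_0/\gamma$ by $k$ SR1 or BFGS updates with arbitrary pairs.*

1. *We have $\kappa(P_kJ)\ge c\tau^{4/5}n^2/(k+1)$. This order is attained by SR1 with $\gamma=2$ and suitable pairs.*
2. *If $\gamma<1+c_*$, there is a nonempty open set of steps $\mathbf s$ for which the SR1 update of $P_k$ with the pair $(\mathbf s,J\mathbf s)$ is indefinite.*

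*Proof.* The matrix $P_k-P_0/\gamma$ has rank at most $2k$. By Weyl's inequalities,

$$\lambda_{\min}(P_kJ)\le\lambda_{2k+1}/\gamma<1,\qquad\lambda_{\max}(P_kJ)\ge(1+c_*)/\gamma.$$

This proves the lower bound. To attain it, take $\gamma=2$, let the steps be $J$-orthogonal eigenvectors of $P_0J$ for $\lambda_1,\dots,\lambda_k$, and let $\mathbf y=J\mathbf s$. The updates (1.1) move these $k$ eigenvalues to 1 and leave the others unchanged, so $\kappa(P_kJ)\le2/\lambda_{k+1}$.

If $\gamma<1+c_*$, the two inequalities show that $E=J^{-1}-P_k$ is indefinite. For $\mathbf y=J\mathbf s$, formula (1.1) becomes

$$P_+=P_k+\frac{E\mathbf y\mathbf y^TE}{\mathbf y^TE\mathbf y}.$$

Choose $\mathbf y_0$ with $\mathbf y_0^TE\mathbf y_0=0$ and $E\mathbf y_0\ne0$, and let $\mathbf y=\mathbf y_0-\delta E\mathbf y_0$. As $\delta\downarrow0$, the denominator tends to zero from below and the numerator has a nonzero limit. So $P_+$ is indefinite for small $\delta$, and this is an open condition on $\mathbf s$. ∎

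By contrast, $\gamma=2$ makes $J^{-1}-P_0/\gamma$ positive definite, and SR1 updates with pairs $(\mathbf s,J\mathbf s)$ then add only positive semidefinite terms. Among factors $\gamma\ge1$, the least one that is safe for all such pairs and all grids therefore lies in $[1+c_*,2]$ for every $\tau\le\tau_0$.

## 4. Numerical evidence

We have not run new experiments. The following eigenvalues are those reported in [1, Remark 1] for the Poisson matrix of order $198^2$. The last column, which we have added, is the largest eigenvalue of $J^{-1}R$.

| factorization | $\alpha$ | $\beta$ | $1/\alpha-1$ |
|---|---|---|---|
| no fill-in | $8.504\times10^{-4}$ | 1.2057 | 1175 |
| $\tau=10^{-3}$ | $2.253\times10^{-2}$ | 1.1445 | 43.4 |
| $\tau=10^{-5}$ | 0.5097 | 1.0998 | 0.962 |

Dividing $\tau$ by 100 divides the last column by 45. The exponent $4/5$ predicts 40, and the guess described in the Introduction predicts 100. The slow decrease of $\beta$ is consistent with (3.3). This is only an indication, since at $\tau=10^{-5}$ the grid is too coarse for the asymptotic regime.

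## 5. Conclusions

For the five-point Laplacian in the natural ordering, with a small drop tolerance $\tau$ and a sufficiently fine grid, the IC factor has on the order of $\tau^{-2/5}$ entries per column, and the condition number has order $\tau^{4/5}n^2$. The usual estimate of the PCG cost, $\operatorname{nnz}(L)\sqrt\kappa$, therefore has order $n^3$ independently of $\tau$. In terms of the condition number, the best $k$ secant pairs are worth a reduction of $\tau$ by a factor of order $k^{5/4}$. The largest eigenvalue stays away from 1, so the scaling proposed in [1] is still needed to guarantee SPD updates.

Our proof gives no explicit value for $\eta(\tau)$, and it does not show that the constants in Theorem 3.3 have limits as $\tau\to0$. Other orderings, diagonal compensation and the three-dimensional problem remain open.
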